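\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{defn}{Definition}
\newtheorem{remark}{{\bf Remark}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of Optimal Learning in Noisy Potential Games
Using Flows Across Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ali, Coucheney and
Coupechoux that the Binary Log-linear Learning Algorithm (BLLA) selects the
optimal states of a noisy potential game, such as the channel assignment game
of a Device-to-Device (D2D) network. The proof rests on two observations. By
Jensen's inequality, noise multiplies the probability of each move by a factor
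close to one. In equilibrium, every cut has an edge that carries no more
probability out than in. Resistances, spanning trees and tail bounds are not
needed, and one argument covers bounded and unbounded noise. Counting flows
over a single time window also shows that the probability of an optimal state
tends to one under logarithmic cooling. At temperature $\tau$, both proofs work
with any number of samples that grows faster than $\tau^{-2}$, whereas the
original conditions ask for order $\tau^{-3}$.
\end{abstract}

\section{Introduction}
In a Device-to-Device (D2D) network, several links share each radio channel,
so the total data rate depends on which links are placed together. The rates
are not known in advance. They have to be measured, and fading makes the
measurements random.

Ali, Coucheney and Coupechoux~\cite{ali2017} cast this Channel Assignment
Problem (CAP) as a noisy potential game and solve it with the Binary
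Log-linear Learning Algorithm (BLLA). Their main theorem
\cite[Theorem~2]{ali2017} says that, if each decision uses enough samples, the
stochastically stable states are the optimal assignments. A second theorem
\cite[Theorem~3]{ali2017} concerns a decreasing temperature. This paper gives
elementary proofs for both settings.

\subsection{Contributions}
\begin{itemize}
\item \emph{Fixed temperature:} We prove the main theorem in full by comparing
the stationary distribution directly with the Gibbs distribution. The tools are
a Taylor expansion, Jensen's inequality and conservation of probability.

\item \emph{Decreasing temperature:} With the same tools, we prove that the
probability of an optimal state tends to one, at a polynomial rate. This limit
is how the words ``with probability~1'' in \cite[Theorem~3]{ali2017} have to be
read, since the sample paths do not converge (Remark~\ref{rem:as}).

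\item \emph{Weaker hypotheses:} The number of samples $N$ and the temperature
$\tau$ need only satisfy $N\tau^2\to\infty$. Unbounded noise need not be
symmetric, an assumption made in the course of the original proof.
\end{itemize}

\subsection{Related literature and comparison}
Without noise, log-linear learning is reversible with respect to the Gibbs
distribution~\cite{blume1993}. Variants that lose reversibility are usually
analyzed with resistance trees~\cite{young1993,marden2012}. Leslie and
Marden~\cite{leslie2011} follow this route for noisy rewards.

In~\cite{ali2017}, noisy and noiseless transition probabilities are compared
through Hoeffding's and Chernoff's inequalities. The notion of resistance is
then generalized, eight rules for computing it are proved, and the tree theory
is invoked. For decreasing temperature, the transition probabilities and the
Markov chain tree formula are differentiated in $\tau$ in order to apply two
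ergodic theorems of Anily and Federgruen~\cite{anily1987a,anily1987b}. The
resistance rules are developed in~\cite{ali2017rules} and also underlie the
journal version~\cite{ali2020}. We keep the idea of comparing the two chains,
obtain the comparison from convexity, and replace the remaining steps by a
count of flows.

In~\cite{ocinneide1993}, O'Cinneide shows that small relative errors in
transition probabilities cause small relative errors in the stationary
distribution; see also~\cite{thiede2015}. Up to the exponent, our
estimate~\eqref{eq:ratio} is the case of his result in which one chain is
reversible. We do not claim that estimate as new, but we prove it from scratch
in a few lines.

In~\cite{gelfand1989}, Gelfand and Mitter show that Metropolis annealing
tolerates Gaussian errors whose standard deviation is small compared with the
temperature. This is the condition $N\tau^2\to\infty$. Their argument relies on
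the order of magnitude theory of Tsitsiklis~\cite{tsitsiklis1989}, from which
we take the idea of a time window with nearly constant temperature. Balancing
flows across cuts to study annealing is due to Connors and
Kumar~\cite{connors1988}, who apply it to recurrence orders defined by sums
over all times. We apply it to one window, and so control the distribution at a
given time. The set $A$ in Appendix~\ref{app:decreasing} is a variant of
Hajek's cups~\cite{hajek1988}. Finite-time bounds with noise are obtained from
spectral gap and log-Sobolev inequalities in~\cite{bouttier2019,maddux2024}.
Our proofs do not invoke any theorem from the works above.

Section~\ref{sec:model} recalls the network model and Section~\ref{sec:game}
the game. Section~\ref{sec:learning} states the algorithm and the theorems, and
Section~\ref{sec:conclusions} concludes. The Appendix contains the proofs.

\section{D2D Network Model}\label{sec:model}
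We use the model of~\cite{ali2017}. Each user $i$ in a finite set $\mathcal D$
picks a channel $a_i$ from a finite set $X_i$ of orthogonal channels. An
assignment, or state, is an element $a=(a_i,a_{-i})$ of $X=\prod_i X_i$. We put
$n=|X|$ and assume $n\ge2$. In state $a$, user $j$ measures a random data rate
$\hat\nu_j(a)$ with finite nonnegative mean. The CAP asks for an element of
\begin{equation*}
X^*=\argmax_{a\in X}\phi(a),\qquad
\phi(a)=\sum_{j\in\mathcal D}\E[\hat\nu_j(a)].
\end{equation*}
As in~\cite{ali2017}, rates are normalized by the maximum of $\phi$. The
optimality gap $H(a)=\max\phi-\phi(a)$ therefore lies in $[0,1]$.

\section{Noisy Potential Games}\label{sec:game}
\begin{defn}[Noisy potential game~\cite{ali2017}]
Random utilities $\hat U_i$ on $X$ form a noisy potential game with potential
$\phi$ if
\begin{equation}\label{eq:potential}
\E\big[\hat U_i(a)-\hat U_i(b)\big]=\phi(a)-\phi(b)
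\end{equation}
whenever $a$ and $b$ differ only in coordinate $i$.
\end{defn}

In the CAP game, $\hat U_i(a)$ is the marginal contribution of user $i$, that
is, the sum rate minus the sum rate with $i$ silent. The mean of the subtracted
term does not depend on $a_i$, so \eqref{eq:potential} holds. No other feature
of the network is used below.

Two states form an \emph{edge} if they differ in exactly one coordinate $i$.
This makes $X$ a connected graph. The \emph{noise} on the edge $(a,b)$ is the
centered random variable
\begin{equation*}
Z_{ab}=\hat U_i(a)-\hat U_i(b)-\big(\phi(a)-\phi(b)\big).
\end{equation*}
Throughout, each moment generating function
$M_{ab}(\theta)=\E[e^{\theta Z_{ab}}]$ is finite near $\theta=0$. This is
automatic for bounded noise, and it is assumed in~\cite{ali2017} for unbounded
noise.

\section{Learning with Noisy Utilities}\label{sec:learning}
Algorithm~\ref{alg:blla} describes one time slot of BLLA. The initial state
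$a(0)$ is arbitrary.

\begin{algorithm}
\caption{Slot $t\ge1$ of BLLA~\cite{ali2017}}\label{alg:blla}
\begin{algorithmic}[1]
\State Let $a=a(t-1)$. Draw $i\in\mathcal D$ and then $b_i\in X_i$ uniformly,
and put $b=(b_i,a_{-i})$.
\State Let $\Delta^N$ be the average of $N$ fresh independent samples of
$\hat U_i(a)-\hat U_i(b)$.
\State Set $a(t)=b$ with probability $(1+e^{\Delta^N/\tau})^{-1}$, and
$a(t)=a$ otherwise.
\end{algorithmic}
\end{algorithm}

For an edge $(a,b)$ in coordinate $i$, let
$q_{ab}=q_{ba}=1/(|\mathcal D||X_i|)$. The probabilities of moving from $a$ to
$b$, with and without noise, are
\begin{align*}
P(a,b)&=q_{ab}\,\E\big[(1+e^{\Delta^N/\tau})^{-1}\big],\\
Q(a,b)&=q_{ab}\,\frac{e^{H(a)/\tau}}{e^{H(a)/\tau}+e^{H(b)/\tau}}.
\end{align*}
The Gibbs distribution $\mu_\tau(a)\propto e^{-H(a)/\tau}$ thus satisfies
\begin{equation}\label{eq:balance}
\mu_\tau(a)Q(a,b)=\mu_\tau(b)Q(b,a)>0.
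\end{equation}

\subsection{Convergence of BLLA}
For fixed $\tau$ and $N=N(\tau)$, the chain $P$ is irreducible and has a unique
stationary distribution $\pi_\tau$. A state $a$ is \emph{stochastically stable}
if $\lim_{\tau\to0}\pi_\tau(a)>0$. The first assertion below is
\cite[Theorem~2]{ali2017}.

\begin{theorem}\label{thm:fixed}
Fix $0<\xi<1$. The set of stochastically stable states is $X^*$ in each of the
following cases.
\begin{enumerate}
\item The noise lies in an interval of length $\ell>0$, and
\begin{equation}\label{eq:bounded}
N\ge\Big(\log\frac4\xi+\frac2\tau\Big)\frac{\ell^2}{2(1-\xi)^2\tau^2}.
\end{equation}
\item The noise is unbounded, with moment generating function
$M$,\footnote{If the law of the noise depends on the edge, $M$ may be that of
any one unbounded $Z_{ab}$.} and
\begin{equation}\label{eq:unbounded}
N\ge\frac{\log(4/\xi)+2/\tau}
{\max_\theta\,\{\theta(1-\xi)\tau-\log M(\theta)\}}.
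\end{equation}
\end{enumerate}
More generally, if $N\tau^2\to\infty$ as $\tau\to0$, then
$\pi_\tau(a)/\mu_\tau(a)\to1$ for every $a$, and $\pi_\tau$ tends to the
uniform distribution on $X^*$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:fixed}.
\end{IEEEproof}

\begin{theorem}\label{thm:decreasing}
Let slot $t$ use the temperature $\tau(t)=1/\log(1+t)$ and $N(t)$ samples.
Suppose that one of the two cases of Theorem~\ref{thm:fixed} holds, or merely
that $N(t)\tau(t)^2\to\infty$. Then, for all $a\in X$ and $\varepsilon>0$,
\begin{equation}\label{eq:rate}
\Pr\big(a(t)=a\big)=O\big(t^{-H(a)+\varepsilon}\big).
\end{equation}
In particular, $\Pr(a(t)\in X^*)\to1$. Moreover, the fraction of slots spent in
$X^*$ tends to $1$ almost surely.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:decreasing}.
\end{IEEEproof}

\begin{remark}\label{rem:as}
In~\cite{ali2017}, convergence under this schedule is described as almost sure.
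The argument there goes through strong ergodicity, which concerns the
distribution of $a(t)$. Almost sure convergence of $a(t)$ itself is false.
Indeed, by~\eqref{eq:kernel} below, the state changes in each late slot $t$
with conditional probability at least $1/(Ct)$. Since $\sum_t 1/t=\infty$, it
almost surely changes infinitely often.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The optimality of BLLA in noisy potential games follows from convexity and from
conservation of probability across cuts. The same count of flows handles fixed
and decreasing temperatures. The sample sizes of~\cite{ali2017} enter only
through the condition $N\tau^2\to\infty$, so under logarithmic cooling any
number of samples growing faster than $\log^2t$ is enough.

\appendix

\subsection{Proof for Fixed Temperature $\tau$}\label{app:fixed}
The first lemma removes the noise. The second passes from one edge in each cut
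to the whole state space.

\begin{lemma}\label{lem:noise}
Suppose that $N\tau^2\to\infty$ as $\tau\to0$. For small $\tau$ there is
$B=B(\tau)\ge1$, with $B\to1$, such that on every edge
\begin{equation*}
Q(a,b)/B\le P(a,b)\le B\,Q(a,b).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The noise is centered and there are finitely many edges. Hence there is $v>0$
with $\log M_{ab}(\theta)\le v\theta^2$ for all edges and all small $|\theta|$.
Write $e^{\Delta^N/\tau}=ce^Y$, where $c=e^{(\phi(a)-\phi(b))/\tau}$ and $Y$ is
a sum of $N$ independent copies of $Z_{ab}/(N\tau)$. Since $N\tau\to\infty$,
for small $\tau$ we have
\begin{equation*}
\E[e^{\pm Y}]=M_{ab}\Big(\frac{\pm1}{N\tau}\Big)^{N}\le e^{v/(N\tau^2)}=:B.
\end{equation*}
The quantity $1/(1+ce^Y)=e^{-Y}/(e^{-Y}+c)$ is convex and decreasing in $e^Y$,
and concave and increasing in $e^{-Y}$. By Jensen's inequality,
\begin{equation*}
\frac1{1+cB}\le\E\Big[\frac1{1+ce^Y}\Big]\le\frac B{B+c}.
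\end{equation*}
Both bounds are within a factor $B$ of $1/(1+c)=Q(a,b)/q_{ab}$.
\end{IEEEproof}

\begin{lemma}\label{lem:cut}
Let $A\subsetneq X$, $r:X\to[0,\infty)$, $K\ge1$ and $\kappa\ge0$. Suppose that
for every nonempty $V\subseteq A$ there are $a\in V$ and $b\in X\setminus V$
with $r(a)\le Kr(b)+\kappa$. Then
\begin{equation*}
\max_X r\le K^{|A|}\Big(\max_{X\setminus A}r+|A|\kappa\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Start with $V=A$, and repeatedly remove from $V$ the state $a$ given by the
hypothesis. Each removal changes the maximum $\rho$ of $r$ outside $V$ to at
most $K\rho+\kappa$. After $|A|$ removals, $V$ is empty.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Suppose that $N\tau^2\to\infty$, and put $r=\pi_\tau/\mu_\tau$. By
stationarity, the flow out of a nonempty set $V\subsetneq X$ equals the flow
into it. So some edge $(a,b)$ with $a\in V$ and $b\notin V$ has
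\begin{equation*}
\pi_\tau(a)P(a,b)\le\pi_\tau(b)P(b,a).
\end{equation*}
By Lemma~\ref{lem:noise} and~\eqref{eq:balance}, this gives $r(a)\le B^2r(b)$.
Apply Lemma~\ref{lem:cut} with $\kappa=0$, taking for $A$ all states but one
minimizer of $r$. We get $\max r\le B^{2(n-1)}\min r$. As $\pi_\tau$ and
$\mu_\tau$ both have total mass one, $\min r\le1\le\max r$. Therefore
\begin{equation}\label{eq:ratio}
B^{-2(n-1)}\le\frac{\pi_\tau(a)}{\mu_\tau(a)}\le B^{2(n-1)}
\quad\text{for all }a.
\end{equation}
Since $B\to1$ and $\mu_\tau$ tends to the uniform distribution on $X^*$, the
general assertion follows.

It remains to check that $N\tau^2\to\infty$ in the two listed cases.
Condition~\eqref{eq:bounded} gives $N\ge\ell^2/\tau^3$. In the second case the
noise is not constant, so $\log M(\theta)=\sigma^2\theta^2/2+o(\theta^2)$ with
$\sigma>0$. The concave function $G(\theta)=\theta(1-\xi)\tau-\log M(\theta)$
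has $G(0)=0$ and $G'(0)>0$, and for small $\tau$
\begin{equation*}
G(4\tau/\sigma^2)\le\big(4-8+o(1)\big)\tau^2/\sigma^2<0.
\end{equation*}
Its maximum is thus positive and is attained in $(0,4\tau/\sigma^2)$. As
$M\ge1$, this maximum is at most $4\tau^2/\sigma^2$.
Hence~\eqref{eq:unbounded} gives $N\ge\sigma^2/(2\tau^3)$.
\end{IEEEproof}

\subsection{Proof for Decreasing Temperature $\tau(t)$}\label{app:decreasing}
We argue by contradiction. Among the states that violate~\eqref{eq:rate} the
most, we find a set that receives too little probability to make up for what it
loses.

Let $\lambda_t$ be the law of $a(t)$ and $P_t$ the transition matrix of slot
$t$. Call $h(a,b)=\max\{H(a),H(b)\}$ the \emph{height} of an edge. Since
$e^{1/\tau(s)}=1+s$, Lemma~\ref{lem:noise} and the formula for $Q$ give a
constant $C\ge1$ such that
\begin{equation}\label{eq:kernel}
C^{-1}t^{H(a)-h(a,b)}\le P_s(a,b)\le C\,t^{H(a)-h(a,b)}
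\end{equation}
for all edges, all large $t$, and $t/2\le s\le t$.

Write $f\lesssim t^w$ if $f=O(t^{w+\varepsilon})$ for every $\varepsilon>0$.
Let $\alpha(a)$ be the least $w\ge0$ with $\lambda_t(a)\lesssim t^{w-H(a)}$.
Since $\lambda_t(a)\le1$, we have $\alpha(a)\le H(a)$. The
bound~\eqref{eq:rate} says that $\alpha$ vanishes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:decreasing}]
Suppose that $\gamma=\max\alpha>0$, and let $S=\{a:\alpha(a)=\gamma\}$. Then
$H>0$ on $S$, so $S\ne X$.

\emph{Step 1: a set with little inflow.}
Among the edges $(x,y)$ with $x\in S$ and $y\notin S$, choose one of least
height $u$. Let $A$ be the set of states reachable from $x$ inside $S$ along
edges of height at most $u$, including $x$ itself. Let $z$ minimize $H$ on $A$,
and put
\begin{equation*}
d=u-H(z),\qquad\beta=\gamma-H(z).
\end{equation*}
Then $0\le d<1$, because $0<H(z)\le H(x)\le u\le1$.

Consider an edge $(a,b)$ with $a\notin A$ and $b\in A$. If $a\notin S$, then
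$\alpha(a)<\gamma$ and $h(a,b)\ge u$. If $a\in S$, then $\alpha(a)=\gamma$ and
$h(a,b)>u$. We can therefore fix $\delta\in(0,1-d)$ such that all these edges
satisfy
\begin{equation}\label{eq:gap}
\alpha(a)-h(a,b)\le\gamma-u-2\delta.
\end{equation}

Let $L=\lceil t^{d+\delta}\rceil$, which is at most $t/2$ for large $t$. In the
window from $t-L$ to $t$, the expected numbers of visits and of moves are
\begin{equation*}
g(a)=\sum_{s=t-L}^{t-1}\lambda_s(a),\quad
F(a,b)=\sum_{s=t-L}^{t-1}\lambda_s(a)P_{s+1}(a,b).
\end{equation*}
By~\eqref{eq:kernel}, $F(a,b)\lesssim t^{d+\delta+\alpha(a)-h(a,b)}$ on every
edge. By~\eqref{eq:gap}, the total inflow to $A$ satisfies
\begin{equation}\label{eq:inflow}
J:=\sum_{a\notin A,\ b\in A}F(a,b)\lesssim t^{\beta-\delta}.
\end{equation}
Put $m=\lambda_{t-L}(A)+J$. On $A$ we have $\alpha-H\le\beta$, so
$m\lesssim t^\beta$.

\emph{Step 2: the time spent in this set.}
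Let $r(a)=g(a)t^{H(a)}$ for $a\in A$, and $r(a)=0$ otherwise. For a nonempty
$V\subseteq A$, let $\partial V$ be the set of edges $(a,b)$ with $a\in V$ and
$b\notin V$. Conservation of probability gives
\begin{equation*}
\sum_{\partial V}\big(F(a,b)-F(b,a)\big)=\lambda_{t-L}(V)-\lambda_t(V).
\end{equation*}
The right side is at most $\lambda_{t-L}(A)$, and the terms $F(b,a)$ with
$b\notin A$ add up to at most $J$. Applying~\eqref{eq:kernel} to the other
terms, we obtain
\begin{equation*}
\sum_{\partial V}t^{-h(a,b)}\big(r(a)-C^2r(b)\big)\le Cm.
\end{equation*}
Some edge of $\partial V$ has height at most $u$, because edges of height at
most $u$ connect each state of $V$ to $y\notin V$. If every difference
$r(a)-C^2r(b)$ exceeded $Cmt^u$, all terms of the sum would be positive and the
term of that edge would exceed $Cm$. So some edge of $\partial V$ has
$r(a)\le C^2r(b)+Cmt^u$. Lemma~\ref{lem:cut} now gives
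$\max r=O(mt^u)$, and hence
\begin{equation}\label{eq:time}
\sum_{a\in A}g(a)\le n\,t^{-H(z)}\max r\lesssim t^{\beta+d}.
\end{equation}

\emph{Step 3: the contradiction.}
For each $s$ in the window, $\lambda_t(A)\le\lambda_s(A)+J$. Averaging over $s$
and using \eqref{eq:inflow} and~\eqref{eq:time}, we find
\begin{equation*}
\lambda_t(z)\le\frac1L\sum_{a\in A}g(a)+J\lesssim t^{\beta-\delta}
=t^{\gamma-\delta-H(z)}.
\end{equation*}
Thus $\alpha(z)\le\max\{\gamma-\delta,0\}<\gamma$, although $z\in S$. This
proves~\eqref{eq:rate}.

Finally, let $I_t$ be the indicator of the event $a(t)\notin X^*$.
By~\eqref{eq:rate}, $\E[I_t]=O(t^{-\eta})$ for some $\eta>0$. So
$\Pr(a(t)\in X^*)\to1$, and $\sum_tI_t/t$ has finite mean and is almost surely
finite. When it is finite, dominated convergence gives
\begin{equation*}
\frac1T\sum_{t\le T}I_t\le\sum_{t\ge1}\frac{I_t}{\max\{t,T\}}\to0
\quad\text{as }T\to\infty,
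\end{equation*}
which is the last assertion of the theorem.
\end{IEEEproof}

\end{document}
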